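\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,parskip}
\usepackage[round]{natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{quoted}{Theorem}
\renewcommand{\thequoted}{B.\arabic{quoted}}
\newcommand{\hG}{\widehat G_n}
\newcommand{\tG}{\widetilde G_n}
\newcommand{\GK}{\mathcal G_K}
\newcommand{\bbP}{\mathbb P}
\newcommand{\bbR}{\mathbb R}

\title{\bf A Short Proof of the Order Consistency\\ of the Group-Sort-Fuse Procedure}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Group-Sort-Fuse (GSF) procedure of Manole and Khalili fits a finite mixture with too many components and penalizes the gaps between its sorted atoms. Their main theorem states that it recovers the true order and estimates the mixing measure at a near-parametric rate. We give a short proof, which compares the estimator with two explicit competitors. Moving its atoms to the true atoms shows that the redundant gaps are very small. Moving them to the barycenters of their groups shows that these gaps are zero. The same argument yields the rate $n^{-1/2}$ without logarithmic factors, and shows that the usual tuning conditions suffice for the SCAD and MCP penalties. We also make two of the original hypotheses precise, and show by example that this is necessary.
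\end{abstract}

\section{Introduction}

Finite mixtures describe populations made up of unobserved groups, whose number must often be inferred from the data. Let $\{f(y;\theta):\theta\in\Theta\}$ be a family of densities with respect to a $\sigma$-finite measure $\nu$, where $\Theta\subseteq\bbR^d$ is compact. A mixing measure $G=\sum_j\pi_j\delta_{\theta_j}$ gives rise to the density
\[
p_G(y)=\sum_j\pi_jf(y;\theta_j),
\]
and its \emph{order} is the size of its support. We observe an i.i.d.\ sample $Y_1,\dots,Y_n$ from $p_0=p_{G_0}$, where $G_0=\sum_{k=1}^{K_0}\pi_{0k}\delta_{\theta_{0k}}$ has unknown order $K_0$. An upper bound $K\ge K_0$ is given.

Fitting too many components generally slows the estimation of $G_0$ to the rate $n^{-1/4}$ \citep{chen95,hn16a}. One remedy is to compare fits of all orders by an information criterion \citep{keribin}. Another is to merge the atoms of one overfitted estimate afterwards \citep{guha,do}. \citet{ck} proposed, for $d=1$, to merge atoms during the fit by penalizing their spacings. The GSF of \citet{mk}, hereafter MK, extends this idea to any dimension.

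The main result of MK, their Theorem 3, is that the GSF selects $K_0$ consistently and converges at a near-parametric rate. Its proof has three stages: consistency, a Hellinger rate for the penalized estimator, and a comparison with a constrained maximizer of order $K_0$. The last stage uses the score equations of that maximizer and separate estimates for the linear, quadratic and cubic terms of a likelihood expansion. We know of no shorter proof. The recent analysis of sparse mixtures of regressions by \citet{klnh} is organized along similar lines.

Our proof rests on one observation. In deriving their rate, MK discard the penalty on the redundant gaps, because it has a favourable sign. If it is kept, the same comparison shows that the longest redundant gap $s$ is $o_p(\gamma_n)$, rather than $O_p(\gamma_n^{1/2})$, where $\gamma_n$ is the density estimation rate. At this scale a crude bound finishes the proof. Fusing each group of atoms at its barycenter costs $O_p(n)s^2$ in log-likelihood, and saves much more than $n\gamma_ns$ in penalty. Hence $s=0$.

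Several ingredients come from earlier work. Proving a rate first and sparsity second is the strategy of \citet{fl}. The grouping of atoms by a penalty on the proportions, and the matching of the gaps between groups, are from \citet{ck} and MK. Barycentric merging is used by \citet{do} to post-process an overfitted estimate. Our likelihood bound (Proposition~\ref{prop:lik}) is not new in substance. It follows the normalized score method of \citet{dg}, \citet{gassiat} and \citet{gvh}, with the normalization of \citet{do}, and \citet{le} obtain a closely related local inequality. We include a short proof of it.

The paper is organized as follows. Section~\ref{sec:gsf} recalls the method, Section~\ref{sec:asym} states the results and compares their hypotheses with those of MK, and Section~\ref{sec:disc} concludes. The proofs are in the Supplementary Material, that of the main theorem in Supplements C.1 and C.2.

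\textbf{Notation.} We write $P_0$ for the law of $Y_1$, $P_n$ for the empirical measure, $W_q$ for the Wasserstein distance of order $q$, and $h(p,p')=\|\sqrt p-\sqrt{p'}\|_{L^2(\nu)}/\sqrt2$. The positive constants $c,C$, and those implicit in $\lesssim$ and $\asymp$, do not depend on $n$, $G$ or $y$.

\section{The Group-Sort-Fuse (GSF) Method}\label{sec:gsf}

Let $\GK$ be the set of mixing measures $G=\sum_{j=1}^K\pi_j\delta_{\theta_j}$, regarded as lists with proportions $\pi_j>0$ and possibly repeated atoms. A partition of the atoms is a \emph{cluster partition} if the diameter of each block is smaller than its distance to the other atoms. A \emph{cluster ordering} is a rule for arranging the atoms in a path, regardless of their labels, so that every block of every cluster partition is visited consecutively.

Fix such a rule. The \emph{gaps} of $G$ are the distances between successive atoms on the path. We sort them as $g_1(G)\ge\dots\ge g_{K-1}(G)$, and put $g_K(G)=0$.

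Let $l_n(G)=\sum_i\log p_G(Y_i)$, and let $\phi$ be a symmetric penalty on $\pi=(\pi_1,\dots,\pi_K)$. For a fixed $\beta>1$, define a preliminary estimator and weights by
\[
\tG\in\operatorname*{argmax}_{G\in\GK}\{l_n(G)-\phi(\pi)\},\qquad w_j=g_j(\tG)^{-\beta}\in(0,\infty].
\]
Given $a_n>0$ and a penalty $r_n=r_{\lambda_n}$, the GSF estimator $\hG$ maximizes
\begin{equation}\label{eq:L}
L_n(G)=l_n(G)-a_n\phi(\pi)-nR_n(G),\qquad R_n(G)=\sum_{j=1}^{K-1}r_n\big(g_j(G);w_j\big),
\end{equation}
over $\GK$. Its order is denoted by $\widehat K_n$. This is the criterion of MK with the gaps indexed by rank, which makes the weights independent of $G$. Since atoms of $\tG$ may coincide, we set $r_n(\eta;\infty)=\liminf_{\omega\to\infty}r_n(\eta;\omega)$. Like MK, we take the maximizers to exist and to be measurable.

\section{Asymptotic Study}\label{sec:asym}

\subsection{Preliminaries}

Fix a sequence $\gamma_n\to0$ with $\gamma_n\gtrsim n^{-1/2}$, and define
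\[
U(y;\theta)=\frac{f(y;\theta)}{p_0(y)},\qquad \Lambda_n(G)=l_n(G)-l_n(G_0),\qquad
D(G)=\begin{cases}W_1(G,G_0)&\text{if $G$ has order $K_0$},\\ W_2^2(G,G_0)&\text{otherwise.}\end{cases}
\]
The following conditions are implied by those of MK, as we check in Remark (I). We assume that $p_0>0$ $\nu$-almost everywhere, and that there are $\epsilon_0>0$ and $F\in L^2(P_0)$ with these two properties.
\begin{itemize}
\item[(R1)] The closed balls of radius $\epsilon_0$ about the $\theta_{0k}$ lie in $\Theta$. On them, $U(y;\cdot)$ is of class $C^3$, and its derivatives of orders $0$ to $3$ are bounded by $F(y)$.
\item[(R2)] $p_0\le Fp_G$ for all $G\in\GK$ with $W_2(G,G_0)<\epsilon_0$.
\end{itemize}
The ordering and the penalties are required to satisfy the following.
\begin{itemize}
\item[(C)] There is $\delta>0$ such that, whenever the atoms have a cluster partition $\mathcal C_1,\dots,\mathcal C_{K_0}$ with $\mathcal C_k$ within distance $\delta$ of $\theta_{0k}$, the path visits these blocks in one fixed order.
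\item[(F)] $\phi\ge0$ is Lipschitz on compact subsets of $(0,1]^K$, and $\phi(\pi)\to\infty$ as $\min_j\pi_j\to0$.
\item[(P1)] $r_n(\cdot;\omega)$ is nondecreasing, $r_n(0;\omega)=0$, and $r_n\to0$ pointwise on $(0,\infty)^2$.
\item[(P2)] $1\lesssim a_n\lesssim n\gamma_n^{3/2}$, and $r_n$ has Lipschitz constant $O(a_n/n)$ on each compact subset of $(0,\infty)^2$.
\item[(P3)] For some $M_n\to\infty$, we have $r_n(\eta;\omega)\ge M_n\gamma_n\eta$ whenever $0\le\eta\le\gamma_n$ and $\omega\ge\tau_n:=(\gamma_n^{\beta/2}\log n)^{-1}$.
\end{itemize}

We also need control of the likelihood over all of $\GK$. Either of two pairs of conditions will do. The first pair concerns the kernel directly.
\begin{itemize}
\item[(SI)] \emph{Strong identifiability.} Suppose that finitely many distinct $\theta_j\in\Theta$, scalars $\zeta_j$, vectors $b_j$ and positive semidefinite matrices $A_j$ satisfy
\[
\sum_j\big\{\zeta_jf(y;\theta_j)+b_j^\top\nabla f(y;\theta_j)+\operatorname{tr}\big(A_j\nabla^2f(y;\theta_j)\big)\big\}=0\quad\text{for $\nu$-a.e.\ }y.
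\]
Then all $\zeta_j$, $b_j$ and $A_j$ vanish.
\item[(R3)] $|U(y;\theta)-U(y;\theta')|\le F(y)\|\theta-\theta'\|$ for all $\theta,\theta'\in\Theta$.
\end{itemize}
The second pair is the starting point of MK's proof. Let $\bar p_G=(p_G+p_0)/2$, and let $H_B(u,\mathcal Q)$ be the bracketing entropy of $\{\sqrt p:p\in\mathcal Q\}$ in $L^2(\nu)$.
\begin{itemize}
\item[(E)] \emph{The entropy condition of \citet{geer}.} We have $\gamma_n\gtrsim(\log n/n)^{1/2}$ and, for a small universal constant $J$ and all $\gamma\ge\gamma_n$,
\[
\int_0^\gamma H_B^{1/2}\big(u,\{\bar p_G:h(\bar p_G,p_0)\le\gamma\}\big)\,du\le J\sqrt n\gamma^2 .
\]
\item[(Q)] \emph{The bounds that MK quote from \citet{dg} and \citet{hn16a}.} We have $\sup_{\GK}\Lambda_n=O_p(1)$, and $h(p_G,p_0)\gtrsim D(G)$ on $\GK$.
\end{itemize}

\subsection{Main Results}

\begin{theorem}\label{thm:main}
Assume (R1), (R2), (C), (F) and (P1)--(P3). Assume also either
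\[
\text{(a) (SI) and (R3)},\qquad\text{or}\qquad\text{(b) (E) and (Q)}.
\]
Then, as $n\to\infty$,
\begin{enumerate}
\item[(i)] $\bbP(\widehat K_n=K_0)\to1$. Moreover, with probability tending to one, the Voronoi cell of each $\theta_{0k}$ contains exactly one support point of $\hG$.
\item[(ii)] $W_1(\hG,G_0)=O_p(\gamma_n)$.
\end{enumerate}
\end{theorem}

Case (b) gives Theorem 3 of MK from the same published facts about mixtures that they use. Case (a) gives it without those facts: its proof quotes only the Donsker property of Lipschitz parametric classes. Conditions (a) and (b) enter solely through the following bound, which involves no penalty.

\begin{proposition}\label{prop:lik}
Under (R1) and either (a) or (b), there is $c>0$ such that
\begin{equation}\label{eq:lik}
\sup_{G\in\GK}\Lambda_n(G)=O_p(1),\qquad \sup_{G\in\GK}\big\{n^{-1}\Lambda_n(G)+cD(G)^2\big\}=O_p(\gamma_n^2).
\end{equation}
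\end{proposition}

In case (a) we may take $\gamma_n=n^{-1/2}$. This sharpens the result for the three penalties considered by MK.

\begin{corollary}\label{cor}
Assume (SI), (R1)--(R3), (C) and (F). Then $\bbP(\widehat K_n=K_0)\to1$ and $W_1(\hG,G_0)=O_p(n^{-1/2})$ in each of the following cases.
\begin{enumerate}
\item[(i)] $r_n$ is the SCAD \citep{fl} or the MCP \citep{zhang}, with $a_n\asymp1$, $\lambda_n\to0$ and $\sqrt n\lambda_n\to\infty$.
\item[(ii)] $r_n(\eta;\omega)=\lambda_n\omega\eta$ is the adaptive Lasso \citep{zou}, with $a_n\asymp n\lambda_n\vee1$, $\lambda_n\lesssim n^{-3/4}$ and $n^{(2+\beta)/4}\lambda_n/\log n\to\infty$.
\end{enumerate}
\end{corollary}

\subsection{Remarks}

(I) \textbf{Comparison with the Hypotheses of MK.} Their condition (A3) gives $p_0>0$. It also gives $L^3(P_0)$ bounds for the derivatives of $U$ at the true atoms, and an $L^3(P_0)$ envelope for the fifth derivatives on balls about them. Integrating along segments yields (R1). (That the true atoms are interior points is implicit there, and in MK's score equations.) Their (A4) bounds $f(\cdot;\theta_{0k})/p_G$, and averaging over $k$ yields (R2).

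Conditions (C), (F) and (P1) are contained in theirs. Their (P2) provides a Lipschitz constant $\ell_n=O(\gamma_n^{3/2}/\log n)$ with $a_n\asymp n\ell_n\vee1$, which implies ours. Their (P3) says that $\partial r_n/\partial\eta\ge M_n\gamma_n$, with $M_n\to\infty$, for $0<\eta\le\gamma_n^{1/2}\log n$ and $\omega\ge\tau_n$. This forces $\gamma_n\to0$, as otherwise $r_n(1;1)$ would be unbounded. It then implies our (P3) by the mean value theorem.

Finally, MK quote the second bound in (Q) for $G$ near $G_0$. It extends to $\GK$ by compactness, since $h(p_G,p_0)$ is continuous in $G$ and vanishes only at $G_0$.

(II) \textbf{The Reading of Two Hypotheses.} MK state (SI) only for matrices $A_j$ of rank at most one, which agrees with our condition when $d=1$. Step 2.2 of their proof, however, uses the linear independence of all the second derivatives, and \citet{mh} define strong identifiability by full linear independence. That form implies ours. Next, the center of the ball in MK's (A3) is not quantified. If it ranges over $\Theta$, then (R3) follows by a finite covering. Neither point can be settled in the weaker sense.

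\begin{proposition}\label{prop:ex}
Read the hypotheses of MK's Theorem 3 with matrices of rank at most one in (SI), and with the envelope in (A3) imposed only near the true atoms. There are two examples satisfying these hypotheses in which $\bbP(\widehat K_n=K_0)\to0$. The first satisfies (R3), and the second satisfies our (SI).
\end{proposition}

In these examples the quoted bounds (Q) fail. Whenever they hold, case (b) applies, whichever reading is adopted. Proposition~\ref{prop:ex} plays no part in the proof of Theorem~\ref{thm:main}.

(III) \textbf{The Penalty Function.} We do not need the convexity or differentiability of $r_n$ assumed by MK, and we need a steep slope only on $[0,\gamma_n]$. This is why Corollary~\ref{cor}(i) allows the tuning parameters familiar from regression, whereas MK's conditions require $\lambda_n$ to decay more slowly than $n^{-1/4}$.

\section{Conclusion and Discussion}\label{sec:disc}

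The order consistency of the GSF follows from a bound on the unpenalized likelihood and two applications of one inequality for the penalty. As in MK, the result is pointwise in $G_0$ and concerns global maximizers with deterministic tuning. We have not treated data-driven choices of $\lambda_n$, or weakly identifiable families \citep{hn16b}. For the latter, both Proposition~\ref{prop:lik} and the threshold $\tau_n$ would have to be reconsidered.

\bigskip
{\noindent\LARGE\bf Supplementary Material}
\setcounter{equation}{0}
\renewcommand{\theequation}{S.\arabic{equation}}

Supplement A sets up notation, Supplement B states two standard results, and Supplement C contains the proofs.

\section*{Supplement A: Notation}

We abbreviate ``with probability tending to one'' to w.h.p. Let $\sigma$ be the smallest distance between two true atoms, with $\sigma=1$ if $K_0=1$. Fix $0<\epsilon<\min\{\epsilon_0,\delta,\sigma/4\}$, and let $B_k$ be the closed ball of radius $\epsilon$ about $\theta_{0k}$. These balls have diameter less than $\sigma/2$ and are more than $\sigma/2$ apart.

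Call $G$ \emph{grouped} if all its atoms lie in $\bigcup_kB_k$ and each $B_k$ contains at least one. The balls then define a cluster partition, so the path visits them one after another, in the order fixed by (C). The $K_0-1$ gaps that cross between balls are the longest ones. Therefore
\[
s(G):=g_{K_0}(G)
\]
is the longest gap within a ball, and is zero if there is none. Two atoms in the same ball are at most $Ks(G)$ apart.

We record three bounds, obtained by inspecting an arbitrary coupling of $G$ and $G_0$. With $W_2=W_2(G,G_0)$,
\begin{equation}\label{eq:atoms}
\min_k\|\theta_j-\theta_{0k}\|\le\pi_j^{-1/2}W_2,\qquad \min_j\|\theta_j-\theta_{0k}\|\le\pi_{0k}^{-1/2}W_2 .
\end{equation}
If $G$ is grouped, any mass that changes balls travels at least $\sigma/2$, so
\begin{equation}\label{eq:mass}
|G(B_k)-\pi_{0k}|\le 2W_2/\sigma .
\end{equation}
Also $W_2^2\le CD(G)$, because $\Theta$ is bounded.

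\section*{Supplement B: Results from Other Papers}

\begin{quoted}[{\citealp[Theorem 19.5 and Example 19.7]{vdv}}]\label{thm:donsker}
Let $S_z$ be measurable functions indexed by a bounded subset of a Euclidean space. If $|S_z|\le F$ and $|S_z-S_{z'}|\le F\|z-z'\|$ for some $F\in L^2(P_0)$, then $\sup_z|(P_n-P_0)S_z|=O_p(n^{-1/2})$.
\end{quoted}

The next result is needed only in case (b).

\begin{quoted}[{\citealp[Theorem 1]{ws}}]\label{thm:ws}
There are universal constants $c_1,\dots,c_4>0$ with the following property. Suppose a class of densities $\mathcal Q$ and a number $t>0$ satisfy $\int_{t^2/2^8}^{\sqrt2t}H_B^{1/2}(u/c_3,\mathcal Q)\,du\le c_4\sqrt nt^2$. Then, outside an event of probability at most $4e^{-c_2nt^2}$, we have $P_n\log(p/p_0)\le-c_1t^2$ for all $p\in\mathcal Q$ with $\sqrt2\,h(p,p_0)\ge t$.
\end{quoted}

\section*{Supplement C: Proofs}

\subsection*{C.1. Proof of Theorem \ref{thm:main}}

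Let $\Omega_n$ be the event that $\tG$ is grouped and $w_{K_0}\ge\tau_n$. On $\Omega_n$, the weights $w_1,\dots,w_{K_0-1}$ lie in a fixed compact subset of $(0,\infty)$. We first bound the penalty saved by fusing.

\begin{lemma}\label{lem}
Let $G$ be grouped. Let $G'$ be obtained by moving all the atoms in each $B_k$ to a single point of $B_k$, and possibly changing the proportions. If no atom moves by more than $x$, then on $\Omega_n$,
\[
R_n(G)-R_n(G')\ge M_n\gamma_n\{s(G)\wedge\gamma_n\}-C\gamma_n^{3/2}x .
\]
\end{lemma}

\begin{proof}
Both paths visit the balls in the same order, so corresponding crossing gaps differ by at most $2x$. Sorting preserves this bound, so $|g_j(G)-g_j(G')|\le2x$ for $j<K_0$. These gaps lie in $[\sigma/2,\operatorname{diam}\Theta]$. By (P2), their contributions to $R_n(G)$ and $R_n(G')$ differ by at most $C\gamma_n^{3/2}x$. The other terms of $R_n(G')$ vanish. Those of $R_n(G)$ are nonnegative, and $r_n(s(G);w_{K_0})\ge M_n\gamma_n\{s(G)\wedge\gamma_n\}$ by (P1) and (P3).
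\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Fix a list $G^0\in\GK$ representing $G_0$, with proportions $\pi^0$. By (F) and \eqref{eq:atoms}, random mixing measures $G_n$ with proportions $\pi_n$ have the following property.
\begin{itemize}
\item[$(*)$] If $D(G_n)=o_p(1)$ and $\phi(\pi_n)=O_p(1)$, then $G_n$ is grouped w.h.p., and its atoms lie within $O_p(1)D(G_n)^{1/2}$ of the centers of their balls.
\end{itemize}

\textbf{Step 1: The Weights.} By the definition of $\tG$, we have $0\le\phi(\tilde\pi)\le\phi(\pi^0)+\Lambda_n(\tG)$. Hence \eqref{eq:lik} gives $\phi(\tilde\pi)=O_p(1)$ and $D(\tG)=O_p(\gamma_n)$. By $(*)$, $\tG$ is grouped w.h.p.\ and $s(\tG)=O_p(\gamma_n^{1/2})$. Thus $\bbP(\Omega_n)\to1$, and we work on $\Omega_n$ from now on.

\textbf{Step 2: Grouping.} Write $D=D(\hG)$ and $s=s(\hG)$. The inequality $L_n(\hG)\ge L_n(G^0)$ reads
\begin{equation}\label{eq:basic}
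a_n\phi(\hat\pi)+nR_n(\hG)\le\Lambda_n(\hG)+a_n\phi(\pi^0)+nR_n(G^0).
\end{equation}
Only the terms with $j<K_0$ contribute to $R_n(G^0)$, and they tend to zero by (P1) and (P2). So $\Lambda_n(\hG)\ge-o(n)$, and $D=o_p(1)$ by \eqref{eq:lik}. By \eqref{eq:atoms}, w.h.p.\ every $B_k$ contains an atom of $\hG$.

Cut the path of $\hG$ at each gap of length at least $\sigma/(2K)$. Each piece has diameter less than $\sigma/2$, so it meets at most one ball. There are therefore at least $K_0$ pieces, which means that $g_j(\hG)\ge\sigma/(2K)$ for $j<K_0$. Now (P2) gives $nR_n(G^0)\le nR_n(\hG)+Ca_n$. Substituting in \eqref{eq:basic}, and using \eqref{eq:lik} and $a_n\gtrsim1$, we obtain $\phi(\hat\pi)=O_p(1)$. Hence $(*)$ applies to $\hG$.

\textbf{Step 3: Fusing at the True Atoms.} Form $G^*$ by moving each $\hat\theta_j\in B_k$ to $\theta_{0k}$ and giving it the proportion $\pi_j^*=\hat\pi_j\pi_{0k}/\hG(B_k)$. This list represents $G_0$. By $(*)$ and \eqref{eq:mass}, the atoms and proportions change by $O_p(1)D^{1/2}$. Both sets of proportions are bounded away from zero in probability, so (F) gives $|\phi(\pi^*)-\phi(\hat\pi)|=O_p(1)D^{1/2}$. By \eqref{eq:lik}, Lemma~\ref{lem} and $a_n/n\lesssim\gamma_n^{3/2}$,
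\[
0\le\frac{L_n(\hG)-L_n(G^*)}n\le O_p(\gamma_n^2)-cD^2+O_p(\gamma_n^{3/2})D^{1/2}-M_n\gamma_n(s\wedge\gamma_n).
\]
With $z=D/\gamma_n$, this becomes
\[
cz^2+M_n\{(s/\gamma_n)\wedge1\}\le O_p(1)(1+\sqrt z).
\]
The first term forces $z=O_p(1)$. The second is then $O_p(1)$ as well, while $M_n\to\infty$. Therefore
\begin{equation}\label{eq:rates}
D=O_p(\gamma_n),\qquad s=o_p(\gamma_n).
\end{equation}

\textbf{Step 4: Fusing at the Barycenters.} Form $G^\circ$ by keeping the proportions $\hat\pi_j$ and moving the atoms in each $B_k$ to their barycenter
\[
m_k=\frac1{\hG(B_k)}\sum_{j:\,\hat\theta_j\in B_k}\hat\pi_j\hat\theta_j\in B_k .
\]
No atom moves by more than $Ks$. In particular $W_2(G^\circ,G_0)=o_p(1)$, so (R2) applies to $G^\circ$ w.h.p. When we expand each $U(y;\hat\theta_j)$ about its $m_k$, the linear terms cancel, and (R1) gives $|p_{\hG}-p_{G^\circ}|\le Cs^2Fp_0$. Hence
\[
\log\frac{p_{\hG}}{p_{G^\circ}}\le\frac{p_{\hG}-p_{G^\circ}}{p_{G^\circ}}\le Cs^2F^2 .
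\]
The penalty $\phi$ is unchanged, and $P_nF^2=O_p(1)$. By Lemma~\ref{lem} and \eqref{eq:rates}, w.h.p.,
\[
0\le\frac{L_n(\hG)-L_n(G^\circ)}n\le Cs^2P_nF^2+C\gamma_n^{3/2}s-M_n\gamma_ns=\gamma_ns\,\{o_p(1)-M_n\}.
\]
It follows that $s=0$ w.h.p. Then $\hG$ has exactly one support point in each $B_k$ and no others, which proves (i). On this event $W_1(\hG,G_0)=D$, so \eqref{eq:rates} proves (ii).
\end{proof}

MK also evaluate $L_n$ on shorter lists, in which equal atoms are pooled. The proof covers this convention, with missing gaps set to zero and with (C) and (F) imposed for each length. Indeed, $G^*$ and $G^\circ$ have the same length as $\hG$. Pooling their atoms leaves $R_n$ unchanged by (C), and does not increase $\phi$ by the monotonicity in MK's condition (F).

\subsection*{C.2. Proof of Proposition \ref{prop:lik}}

\begin{proof}[Proof in case (a)]
We show that every $p_G/p_0-1$ is a multiple of a function from one compact, Lipschitz-parametrized family that excludes zero. The argument $y$ is suppressed.

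\textbf{Step 1: The Family.} Let $X$ be the compact set of triples $x=(k,t,e)$ such that $t\ge0$, $\|e\|=1$, and $\theta_{0k}+te$ is a point of $\Theta$ having $\theta_{0k}$ as a nearest true atom. Put
\[
T_x=t^{-2}\big\{U(\theta_{0k}+te)-U(\theta_{0k})-te^\top\nabla U(\theta_{0k})\big\}.
\]
For $t\le\epsilon_0$ this equals $\int_0^1(1-z)\,e^\top\nabla^2U(\theta_{0k}+zte)\,e\,dz$, which also defines it at $t=0$. The map $x\mapsto T_x$ is bounded by $CF$ and $CF$-Lipschitz, on $\{t\le\epsilon_0\}$ by (R1), and on $\{t\ge\epsilon_0/2\}$ by (R1) and (R3). The same then holds on $X$, since two points that do not lie in a common one of these sets are at least $\epsilon_0/2$ apart.

Consider the functions
\begin{equation}\label{eq:S}
\sum_{k=1}^{K_0}\big\{\zeta_kU(\theta_{0k})+b_k^\top\nabla U(\theta_{0k})\big\}+\sum_{j=1}^Kv_jT_{x_j},\qquad v_j\ge0,\quad x_j=(k_j,t_j,e_j)\in X,
\end{equation}
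and set $N=\sum_k(|\zeta_k|+\|b_k\|)+\sum_jv_j$. Let $\mathcal S$ consist of those with $N=1$. Its parameter set is compact, and Theorem~\ref{thm:donsker} applies to both $\mathcal S$ and $\{|S|:S\in\mathcal S\}$.

No $S\in\mathcal S$ vanishes almost everywhere. Suppose one did; multiply it by $p_0$ and apply (SI). If $t_j>0$, then $\theta_{0k_j}+t_je_j$ is not a true atom, and the coefficient of $f$ at that point is a sum of nonnegative terms including $v_j/t_j^2$. So $v_j=0$. The coefficient of $\nabla^2f(\theta_{0k})$ is $\frac12\sum v_je_je_j^\top$, summed over those $j$ with $k_j=k$ and $t_j=0$. Taking traces shows that the remaining $v_j$ vanish too. Then all $\zeta_k$ and $b_k$ vanish, contradicting $N=1$.

By continuity and compactness, $\kappa:=\frac12\inf_{\mathcal S}P_0|S|>0$. Theorem~\ref{thm:donsker} now gives
\[
Z_n:=\sup_{\mathcal S}|(P_n-P_0)S|=O_p(n^{-1/2}),\qquad \inf_{\mathcal S}P_n|S|\ge\kappa\quad\text{w.h.p.}
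\]

\textbf{Step 2: Representing a Mixture.} Given $G\in\GK$, write $\theta_j=\theta_{0k_j}+t_je_j$ with $(k_j,t_j,e_j)\in X$, using the same triple for equal atoms. Then $u=p_G/p_0-1$ is exactly of the form \eqref{eq:S}, with
\[
\zeta_k=\sum_{j:\,k_j=k}\pi_j-\pi_{0k},\qquad b_k=\sum_{j:\,k_j=k}\pi_jt_je_j,\qquad v_j=\pi_jt_j^2 .
\]
Thus $u=NS$ for some $S\in\mathcal S$, and $N\le C$.

We claim that $D(G)\le CN$. Moving each $\theta_j$ to $\theta_{0k_j}$ and then correcting the masses gives
\[
W_q^q(G,G_0)\le C\Big(\sum_j\pi_jt_j^q+\sum_k|\zeta_k|\Big),\qquad q=1,2.
\]
For $q=2$ this is at most $CN$. Now let $G$ have order $K_0$. If some $k$ is not among the $k_j$, then $N\ge\pi_{0k}$ and the claim is trivial. Otherwise each true atom is assigned exactly one support point, so $\sum_j\pi_jt_j=\sum_k\|b_k\|$, and the bound for $q=1$ proves the claim.

\textbf{Step 3: The Likelihood.} Let $\psi(z)=z-\log(1+z)$. This function is convex, increases on $[0,\infty)$, and satisfies $\psi(z)\ge\psi(|z|)$ for $z\ge-1$. Also $\psi(z)\gtrsim z^2$ on bounded subsets of $[0,\infty)$. Since $P_0u=0$, Jensen's inequality shows that w.h.p., for all $G\in\GK$,
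\[
\frac{\Lambda_n(G)}n=P_nu-P_n\psi(u)\le NZ_n-\psi(P_n|u|)\le NZ_n-\psi(\kappa N)\le NZ_n-2cN^2\le\frac{Z_n^2}{4c}-cN^2 .
\]
As $Z_n^2=O_p(1/n)$, $D(G)\le CN$ and $1/n\lesssim\gamma_n^2$, both parts of \eqref{eq:lik} follow.
\end{proof}

\begin{proof}[Proof in case (b)]
The first part of \eqref{eq:lik} is contained in (Q). Write $\bar h=h(\bar p_G,p_0)$. The elementary bound $h(p_G,p_0)\le4\bar h$ and (Q) give $D(G)\le C\bar h$. So the second part holds over $\{G:\bar h\le\gamma_n\}$.

For $t=2^m\gamma_n$, $m\ge0$, condition (E) allows us to apply Theorem~\ref{thm:ws} to $\mathcal Q=\{\bar p_G:\bar h\le2t\}$. The exceptional probabilities sum to $o(1)$, because $n\gamma_n^2\to\infty$. Outside these events, whenever $t<\bar h\le2t$, concavity of the logarithm gives
\[
n^{-1}\Lambda_n(G)\le2P_n\log(\bar p_G/p_0)\le-2c_1t^2\le-cD(G)^2.\qedhere
\]
\end{proof}

\subsection*{C.3. Proof of Corollary \ref{cor}}

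Apply Theorem~\ref{thm:main}(a) with $\gamma_n=n^{-1/2}$. The SCAD and MCP are nondecreasing, bounded by $\lambda_n\eta$, constant for $\eta\ge C\lambda_n$, and have slope at least $\lambda_n/2$ on $(0,\lambda_n/2]$. So (P1)--(P3) hold for large $n$, with $M_n=\sqrt n\lambda_n/2$. The adaptive Lasso has Lipschitz constant $O(\lambda_n)$ on compact sets, and satisfies (P3) with $M_n=\lambda_n\tau_n/\gamma_n=n^{(2+\beta)/4}\lambda_n/\log n$. \qed

\subsection*{C.4. Proof of Proposition \ref{prop:ex}}

In both examples $G_0=\delta_0$, so (C) is trivial. Take $a_n=1$, $\gamma_n=C(\log n/n)^{1/2}$ with $C$ large, and
\[
r_n(\eta;\omega)=\eta\min\{1,(2\omega/\tau_n-1)_+\}.
\]
This penalty vanishes for $\omega\le\tau_n/2$ and equals $\eta$ for $\omega\ge\tau_n$. Since $\tau_n\to\infty$, it satisfies MK's (P1)--(P3).

Both kernels will have the following properties. The measure $\nu$ is finite, $\sup_\theta|\log f|$ is $\nu$-integrable, and $f\ge cp_0$. The $\theta$-derivatives of $f$ of orders $0$ to $5$ are uniformly bounded. Those of $U$ are bounded in $y$ for each $\theta$, and uniformly so for $\theta$ near $0$. These properties give MK's (A1)--(A4) on the stated reading. They also give bracketing entropy $O(\log(1/u))$, and hence (E).

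\textbf{Example 1.} Let $\Theta=\{\theta\in\mathbb C:|\theta|\le1/2\}$, let $\nu$ be the uniform law on the unit circle, and take the wrapped Cauchy kernel
\[
f(y;\theta)=\frac{1-|\theta|^2}{|y-\theta|^2}=1+2\operatorname{Re}\sum_{m\ge1}\theta^m\bar y^m\in[1/3,3].
\]
Condition (R3) holds. Every complex polynomial $Q$ satisfies $\int Q(y)f(y;\theta)\,d\nu=Q(\theta)$. Identifying $\bbR^2$ with $\mathbb C$, a relation as in (SI) with $A_j=\xi_j\xi_j^\top$ therefore implies
\[
\sum_j\{\zeta_jQ(\theta_j)+b_jQ'(\theta_j)+\xi_j^2Q''(\theta_j)\}=0\quad\text{for all }Q.
\]
By Hermite interpolation all the coefficients vanish, so the rank-one condition holds. Our (SI) fails, since $f$ is harmonic in $\theta$. Take $K=3$ and $\phi(\pi)=(\max_j\pi_j^{-1}-3)_+$.

Put $\mu_m=\int\theta^m\,dG$, $u=p_G-1$, $\Xi_m=n^{-1/2}\sum_iY_i^m$ and $V_k=\sum_{m\le k}|\Xi_m|^2$. We have $\mathbb E|\Xi_m|^2=1$ for all $m\ge1$, and each $\Xi_m$ has a nondegenerate Gaussian limit. Expanding in Fourier series, uniformly over $x>0$ and over $G$ with $|\mu_m|\le2^{-m}x$ for all $m$,
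\begin{equation}\label{eq:fourier}
|u|\le2x,\qquad P_nu=O_p(n^{-1/2})x,\qquad P_nu^2=2\sum_m|\mu_m|^2+o_p(1)x^2 .
\end{equation}
When $x=O_p(n^{-1/2})$, a Taylor expansion of the logarithm then gives
\begin{equation}\label{eq:lan}
\Lambda_n(G)=\sum_{m\ge1}\big(|\Xi_m|^2-|\Xi_m-\sqrt n\mu_m|^2\big)+o_p(1).
\end{equation}
Let $\rho=\max_j|\theta_j|$. For $m>k$ we have $|\mu_m|\le2^{k+1-m}\rho^{k+1}$, so these terms are negligible if $\rho^{k+1}=o_p(n^{-1/2})$.

By Newton's identities, three equally weighted atoms with $\rho=O_p(n^{-1/6})$ can match $\mu_m=\Xi_m/\sqrt n$ for $m\le3$. They attain $\Lambda_n=V_3+o_p(1)$. The equally weighted atoms $\mu_1+t,\ \mu_1+t,\ \mu_1-2t$, with $2t^2=\mu_2-\mu_1^2$, match the first two of these moments with $\rho=O_p(n^{-1/4})$. They attain $V_2+o_p(1)$. In both cases $\phi=0$.

Now let $G$ have $\Lambda_n(G)\ge0$ and support of diameter at most $n^{-1/5}$. Then $\rho\le|\mu_1|+n^{-1/5}$, so \eqref{eq:fourier} applies with $x=C(|\mu_1|+|\mu_2|+n^{-1/2})$. Since $\log(1+u)\le u-cu^2$ on $[-2/3,2]$, it forces $x=O_p(n^{-1/2})$. By \eqref{eq:lan}, uniformly over such $G$, we get $\Lambda_n(G)\le V_2+o_p(1)$, and $\Lambda_n(G)\le V_1+o_p(1)$ if $G$ has order one.

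Hence, w.h.p., the support of $\tG$ has diameter greater than $n^{-1/5}$, and $w_1\le2^\beta n^{\beta/5}<\tau_n/2$. Measures of order two then have $R_n=0$, and the one constructed above beats every measure of order one w.h.p. So $\bbP(\widehat K_n=1)\to0$.

\textbf{Example 2.} Let $\Theta=[-1,1]$, and let $\nu$ be Lebesgue measure on $[0,1]$ plus a mass $i^{-2}$ at each integer $i\ge2$. Fix a smooth $\chi:\bbR\to[0,1]$ supported in $[-1/4,1/4]$ with $\chi(0)=1$, and put $t_i=1-1/i$. Under $\theta$, give the integer $i$ the probability
\[
i^{-31}+i^{-12}\chi\big(i^2(\theta-t_i)\big).
\]
Distribute the remaining probability on $[0,1]$ according to the density $q_\theta(y)\propto e^{\theta y}$. The bumps have disjoint supports, which avoid $[-1/3,1/3]$, and five derivatives cost a factor $O(i^{10})$. So the properties listed above hold. Our (SI) holds because the functions $y^le^{\theta_jy}$ are linearly independent on $[0,1]$. Take $K=2$ and $\phi(\pi)=-\frac1{30}\sum_j\log\pi_j$.

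The largest observation $I$ is of exact order $n^{1/30}$ in probability. Let $G=(1-\alpha)\delta_0+\alpha\delta_{t_I}$ with $\alpha=n^{-3/5}$. The ratio $p_G/p_0$ equals $1+\alpha I^{19}$ at $I$, and equals $1$ at the other integers $i\ge2$. On $[0,1]$ it equals $1+\alpha\{q_{t_I}(y)-1+O(I^{-12})\}$. By Theorem~\ref{thm:donsker}, the observations in $[0,1]$ contribute $O_p(\alpha\sqrt n+n\alpha I^{-12}+n\alpha^2)=O_p(1)$ to $\Lambda_n(G)$. Thus
\[
\Lambda_n(G)-\phi(1-\alpha,\alpha)\ge\Big(\frac1{30}-\frac1{50}\Big)\log n-O_p(1).
\]
On the other hand, Proposition~\ref{prop:lik}(a), applied with parameter space $[-1/3,1/3]$, bounds $\Lambda_n$ by $O_p(1)$ over the measures supported there. So w.h.p.\ every maximizer of $l_n-\phi$ has an atom outside $[-1/3,1/3]$.

Such maximizers are consistent by Wald's theorem \citep[Theorem 5.14]{vdv}: they satisfy $\Lambda_n\ge0$ w.h.p., and the model is compact, continuous and identifiable, with an integrable envelope for its log-densities. So w.h.p.\ they also have an atom in $[-1/6,1/6]$. It follows that $w_1\le6^\beta<\tau_n/2$ and $R_n\equiv0$. Then $\hG$ is itself such a maximizer, and has order two. \qed

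\end{document}
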